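\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{\LARGE \bf On the Effective Context Window of State-Space Models
for Filtering Unknown Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models (SSMs) are attractive for filtering unknown systems because they can process a trajectory of any length. We ask whether they can also keep learning from it. In the worst case over stable nonlinear systems, we show that a recurrent state of $B$ bits is no better, up to logarithmic factors, than a window that stores the latest outputs in $B$ bits. Specifically, consider families of at most $e^H$ incrementally stable systems with at most $H$ states, $m\le H$ normalized outputs, and constants polynomial in the horizon $T$. For $\log^2T\lesssim H\le T$ and $mH\le B\le mT$, the worst-case regret of the best $B$-bit filter is $TmH/B$ up to powers of $\log T$, and a sliding window attains it. With the full context, the regret is $O(H)$. Nearly the same gap occurs for a family of polynomially many contractions of dimension $O(\log T)$, each with a memoryless optimal filter. There, for fixed $\delta>0$ and large $T$, every filter with $B\le T$ bits has regret at least $T^{1-\delta}/B$, against $O(\log T)$ with the full context. The bounds concern memory only and allow unlimited computation and training data.
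\end{abstract}

\section{INTRODUCTION}

A sequence model trained on many dynamical systems can predict the outputs of a new system without being given its equations. This form of in-context filtering was studied for transformers in \cite{Du}. Tang \emph{et al.} \cite{Tang} study it for selective SSMs \cite{Mamba} and incrementally stable nonlinear systems. One of their main reasons for choosing SSMs is that a recurrent model has no context window and can be run for arbitrarily long. Their analysis compares a trained SSM with the best SSM. It leaves open how good the best SSM is, and whether the unbounded context is of any use to it.

There are reasons to expect that it is. For linear systems, online regression on $O(\log T)$ features has polylogarithmic regret against the Kalman filter, with constants that depend on the system \cite{Tsiamis,Qian}. Moreover, the familiar weakness of SSMs is in copying and recall \cite{Jelassi,Arda}, where the information to be retrieved does not fit in the state. That obstacle is absent when the unknown system can be named with a few bits and its optimal filter is small.

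In this paper, we show that for nonlinear systems a recurrent filter can nevertheless stop learning. Consider families of $e^H$ systems with $m$ outputs, under the normalization and in the parameter range of Theorem~\ref{th:minimax}, which requires $H\gtrsim\log^2T$. A predictor that sees the whole trajectory has average excess risk $O(H/T)$. We prove that the best filter with $B$ bits of state has worst-case average excess risk $mH/B$, up to powers of $\log T$. The effective context length is therefore about $B/m$, the number of outputs that the state could have stored directly. The lower bound covers every recurrent architecture. On the hard families, such a filter is essentially no better than the constant prediction zero at any time up to $T$.

The closest earlier results are memory--sample tradeoffs in learning theory. Raz \cite{Raz} showed that learning a parity of $d$ bits takes $\Omega(d^2)$ memory or exponentially many samples. For labels that have correlation $\varepsilon$ with the parity, Garg \emph{et al.} \cite{GKLR} raised the memory bound to $\Omega(d^2/\varepsilon)$, whereas storing enough samples takes order $d^2/\varepsilon^2$. The excess risk at stake is of order $\varepsilon^2$, so their bound corresponds to a floor that decays like $1/B^2$. This leaves room for a recurrent state to be quadratically better than a window. Dagan and Shamir \cite{Dagan} obtain tight tradeoffs when $\varepsilon$ is polynomially small in the number of hypotheses. We need the opposite regime, with many more hypotheses than samples.

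Our main technical result is a memory bound with the dependence $1/\varepsilon^2$ and with an additional factor for the size of each sample. It starts from a decomposition of Forbes and Kelley \cite{FK}, which belongs to the study of bounded independence plus noise \cite{HLV}. Their error bound grows polynomially with the number $2^B$ of states, and ours grows as a power of $B$. Our bound is for generic function families and for shorter horizons than those of \cite{GKLR}, so it does not settle the corresponding question for parities. The matching upper bound adapts the mutual information argument of Sharan \emph{et al.} \cite{Sharan}; see \cite{Short} for recent work on short contexts in continuous-state systems.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:theory} proves the lower and upper bounds, and Section~\ref{sec:cons} applies them to well-conditioned systems and to SSMs with real-valued states.

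\emph{Specific Notation:} Logarithms are natural unless a base is shown, and $[N]\triangleq\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. For a set $U$ of indices, $b_U\triangleq\prod_{s\in U}b_s$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $T\ge16$.

\section{PRELIMINARIES AND PROBLEM SETUP}
\label{sec:prelim}

\subsection{Recurrent Filters}

\textit{Definition 1 ($B$-bit Filter)}: A $B$-bit filter maps outputs $\yb_1,\yb_2,\ldots\in\mathbb{R}^m$ to predictions by
\begin{equation*}
\begin{aligned}
h_t&=\phi_t(h_{t-1},\yb_t)\in\{0,1\}^B,\\
\hat\yb_{t+1}&=\psi_t(h_{t-1},\yb_t),
\end{aligned}
\end{equation*}
where $h_0$ and $\hat\yb_1$ are constants and $\phi_t,\psi_t$ are arbitrary measurable maps.

Only the state carried between time steps is counted. The maps may depend on time and may have any number of parameters. Our lower bounds extend to randomized filters by conditioning on the random seed. The definition includes finite-precision SSMs of any depth, nonlinear recurrent networks, and transformers with a $B$-bit cache. A \emph{window filter} is the special case whose state is a rounded copy of the last $W$ outputs.

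\subsection{Filtering Problem}

We use the setting of \cite{Tang}. A system $\cS=(f,g)$ is drawn from a distribution $\cD$ and generates
\begin{equation*}
\xb_{t+1}=f(\xb_t)+\wb_{t+1},\qquad \yb_t=g(\xb_t)+\vb_t,
\end{equation*}
with independent noises $\wb_t\sim\mathcal N(0,\sigma_w^2\mathbf I_n)$ and $\vb_t\sim\mathcal N(0,\sigma_v^2\mathbf I_m)$. The following assumptions hold with constants common to all systems in the support of $\cD$.

\begin{assumption}\label{as:zero}
$\xb_0=\mathbf0$, $f(\mathbf0)=\mathbf0$, and $g(\mathbf0)=\mathbf0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $g$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:iss}
There are $\rho<1$, $C_\rho$, and $K$ such that any two trajectories, with arbitrary initial states and noises, satisfy
\begin{equation*}
\|\xb_t-\xb_t'\|\le C_\rho\rho^t\|\xb_0-\xb_0'\|+K\sum_{s=1}^t\|\wb_s-\wb_s'\|.
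\end{equation*}
\end{assumption}

The optimal filter for a known system is $\yb_t^\star\triangleq\E[\yb_t\mid\cS,\yb_{1:t-1}]$. The excess risk of a predictor at time $t$ is
\begin{equation*}
\cE_t\triangleq\E\|\yb_t-\hat\yb_t\|^2-\E\|\yb_t-\yb_t^\star\|^2=\E\|\hat\yb_t-\yb_t^\star\|^2,
\end{equation*}
and its regret is $\cR_T\triangleq\sum_{t=1}^T\cE_t$. Expectations include the draw of $\cS$. A filter may be designed with exact knowledge of $\cD$, so the lower bounds hold for any amount of training data.

Let $\cE_t^0\triangleq\E\|\yb_t^\star\|^2$ be the excess risk of the prediction zero. By orthogonal projection and the tower property, every $B$-bit filter satisfies
\begin{equation}\label{eq:proj}
\cE_{t+1}\ge\cE_{t+1}^0-\E\big\|\E[\yb_{t+1}\mid h_{t-1},\yb_t]\big\|^2.
\end{equation}

\section{THEORETICAL ANALYSIS}
\label{sec:theory}

We first bound what a small state can learn from a stream of weak binary signals. We then realize such streams by stable systems. Finally, we show that a window filter matches the resulting lower bounds.

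\subsection{A Memory Bound for Weak Signals}

\textit{Definition 2 (Balanced Family)}: Let $k\ge2$ be an integer and $\cX$ a finite set. Functions $F_\theta:\cX\to\{\pm1\}$, $\theta\in[N]$, are $k$-balanced if, for every $X\subseteq\cX$ with $1\le|X|\le2k$,
\begin{equation}\label{eq:bal}
\Big|\frac1N\sum_{\theta=1}^N\prod_{x\in X}F_\theta(x)\Big|\le T^{-2k}.
\end{equation}

Most large families are balanced. Suppose $|\cX|\le2^T$ and $N=T^{5k}$, and choose all the signs independently and uniformly. By Hoeffding's inequality and a union bound, \eqref{eq:bal} fails with probability at most $2|\cX|^{2k}e^{-T^k/2}\le e^{-T}$. Explicit families of size $T^{O(k)}$ are given in \cite{NN}.

Consider the following stream. Let $(F_\theta)$ be $k$-balanced on $\cX=\cX_0\times\{\pm1\}^r$, where either $r=0$ or $r\ge2\log_2T$. Fix $t\le T$ and distinct \emph{addresses} $\alpha_1,\dots,\alpha_t\in\cX_0$. Draw $\theta\in[N]$ and $\xi_1,\dots,\xi_t\in\{\pm1\}^r$ independently and uniformly, and set $\chi_s\triangleq F_\theta(\alpha_s,\xi_s)$. Given these, let the $b_s$ be independent signs with means $\varepsilon\chi_s$, where $0<\varepsilon\le1$.

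\begin{lemma}[Weak-Signal Memory Bound]\label{lem:main}
Let $V_0$ be constant and $V_s=\phi_s(V_{s-1},\xi_s,b_s)$, where each $V_s$ takes at most $2^B$ values. Put $\bar r\triangleq\max\{r,1\}$. Then every function $G$ with $|G|\le1$ satisfies
\begin{multline*}
\big|\E[G(V_{t-1},\xi_t)\chi_t]\big|\\
\le T^{-k}+T\Big(76\,\varepsilon^2\Big(1+\frac{B}{k\bar r}\Big)\Big)^{k/2}.
\end{multline*}
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the law under which the $b_s$ are uniform and independent of everything else. Under this law, all the $V_s$ are independent of $\theta$. With $\zeta_s\triangleq\varepsilon b_s\chi_s$,
\begin{equation}\label{eq:com}
\E[G\chi_t]=\E_0\Big[G\chi_t\prod_{s<t}(1+\zeta_s)\Big].
\end{equation}

\noindent\textbf{Step 1: Stopping the expansion at degree $k$:}
Following \cite{FK}, expand the product and group the sets of size at least $k$ by their $k$-th smallest element. This gives
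\begin{equation}\label{eq:fk}
\prod_{s<t}(1+\zeta_s)=\sum_{|U|<k}\zeta_U+\sum_{i<t}D_i\prod_{i<s<t}(1+\zeta_s).
\end{equation}
Here $U\subseteq[t-1]$ and $D_i\triangleq\sum_{U\in\mathcal U_i}\zeta_U$, where $\mathcal U_i$ consists of the sets of size $k$ with largest element $i$.

The first sum has at most $T^k$ terms. Since the addresses are distinct, \eqref{eq:bal} bounds the average of $\chi_t\chi_U$ over $\theta$ by $T^{-2k}$. This sum therefore contributes at most $T^{-k}$ to \eqref{eq:com}.

\noindent\textbf{Step 2: Passing through the state:}
Fix $i$. Given $\theta$ and the first $i$ samples, the $\E_0$-expectation of $G\chi_t\prod_{i<s<t}(1+\zeta_s)$ depends only on $(V_i,\theta)$. It has magnitude at most one, because the product is nonnegative and has mean one. Write $p_v\triangleq\Prob_0(V_i=v)$ and, when $p_v>0$, $\mu_v(\theta)\triangleq\E_0[D_i\mid V_i=v,\theta]$. The $i$-th term of \eqref{eq:fk} then contributes at most
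\begin{equation}\label{eq:state}
\sum_vp_v\big(\E_\theta\,\mu_v(\theta)^2\big)^{1/2}.
\end{equation}

\noindent\textbf{Step 3: Two streams that reach the same state:}
Take an independent copy $(\xi_s',b_s',V_s')$ of the stream under $\E_0$, with the same addresses. The event $\mathcal A_v\triangleq\{V_i=V_i'=v\}$ has probability $p_v^2$. With $\chi_s'\triangleq F_\theta(\alpha_s,\xi_s')$,
\begin{equation*}
\E_\theta\mu_v^2=\varepsilon^{2k}\!\!\sum_{U,U'\in\mathcal U_i}\!\!\E_0\big[b_Ub'_{U'}\,\E_\theta[\chi_U\chi'_{U'}]\,\big|\,\mathcal A_v\big].
\end{equation*}
The inner average equals one if $U=U'$ and $\xi_s=\xi_s'$ for all $s\in U$. Otherwise $\chi_U\chi'_{U'}$ is a product of $F_\theta$ over a nonempty set of at most $2k$ distinct points, and \eqref{eq:bal} applies. There are at most $T^{2k}$ pairs $(U,U')$. Hence $\E_\theta\mu_v^2\le\varepsilon^{2k}(1+Q_v)$, where
\begin{equation*}
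Q_v\triangleq\sum_{U\in\mathcal U_i}\E_0\big[b_Ub'_U\mathbf1\{\xi_s=\xi_s'\ \forall s\in U\}\,\big|\,\mathcal A_v\big].
\end{equation*}
We claim that, for every $q\ge2$,
\begin{equation}\label{eq:Q}
Q_v\le(9q/\bar r)^k\,p_v^{-2/q}.
\end{equation}

\noindent\textbf{Step 3a: The case $r\ge2\log_2T$:}
Let $J$ count the times $s\le i$ at which $\xi_s=\xi_s'$. Then $Q_v\le\E_0[\binom Jk\mid\mathcal A_v]$. Without the conditioning,
\begin{equation*}
\Prob_0(J\ge j)\le(T2^{-r})^j\le e^{-rj/3}.
\end{equation*}
Thus $J$ is stochastically dominated by an exponential variable of mean $3/r$, and $\|J\|_p\le3p/r$ for all $p\ge1$. Since $\binom Jk\le(eJ/k)^k$,
\begin{equation*}
\Big\|\binom Jk\Big\|_q\le\Big(\frac{e\|J\|_{kq}}k\Big)^k\le\Big(\frac{3eq}r\Big)^k.
\end{equation*}
By H\"older's inequality, conditioning on $\mathcal A_v$ costs a factor of at most $p_v^{-2/q}$. This proves \eqref{eq:Q}.

\noindent\textbf{Step 3b: The case $r=0$:}
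Here \eqref{eq:Q} is the standard level-$k$ inequality. Put $\gamma_U\triangleq\E_0[b_U\mid V_i=v]$ and $P\triangleq\sum_{U\in\mathcal U_i}\gamma_Ub_U$, so that $Q_v=\sum_U\gamma_U^2=\|P\|_2^2$. Bonami's inequality \cite[Thm.~9.21]{OD} states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for a polynomial of degree $k$ in independent uniform signs. Therefore
\begin{equation*}
Q_v=\E_0[P\mid V_i=v]\le p_v^{-1/q}q^{k/2}Q_v^{1/2},
\end{equation*}
which proves \eqref{eq:Q}.

\noindent\textbf{Step 4: Summing over states:}
By \eqref{eq:Q}, $1+Q_v\le(1+9q/\bar r)^kp_v^{-2/q}$. Concavity gives $\sum_vp_v^{1-1/q}\le2^{B/q}$. Choose $q=2+B/k$, so that $2^{B/q}\le2^k$ and $1+9q/\bar r\le19(1+B/(k\bar r))$. Then \eqref{eq:state} is at most $\big(76\varepsilon^2(1+B/(k\bar r))\big)^{k/2}$. Summing over $i$ completes the proof.
\end{proof}

The next lemma produces Gaussian observations from binary ones. For $0<a\le1$, we set
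\begin{equation}\label{eq:eps}
\varepsilon\triangleq\min\{1,\,a(1+\sqrt{6\log T})\},
\end{equation}
so that $\varepsilon^2\le12a^2\log T$.

\begin{lemma}\label{lem:gauss}
Let $0\le\mu\le a$ and $\varsigma\ge1$. There is a randomized map from $\{\pm1\}$ to $\mathbb R$ with the following property. If its input has mean $\varepsilon\chi$ with $\chi\in\{\pm1\}$, then its output is within total variation distance $T^{-3}$ of $\mathcal N(\mu\chi,\varsigma^2)$.
\end{lemma}

\begin{proof}
Let $p$ be the average of the densities of $\mathcal N(\pm\mu,\varsigma^2)$, and let $\tau(z)\triangleq\tanh(\mu z/\varsigma^2)$. The target density is $p(1+\chi\tau)$. Let $\bar\tau$ be $\tau$ clipped to $[-\varepsilon,\varepsilon]$. On input $b$, sample from $p(1+b\bar\tau/\varepsilon)$, which is a density because $p$ is even and $\bar\tau$ is odd. The output has density $p(1+\chi\bar\tau)$. The distance is thus at most half the probability under $p$ that $|\tau|>\varepsilon$. Under $p$ we have $z=\pm\mu+\varsigma Z$ with $Z$ standard normal, so $|\tau(z)|\le\min\{1,a(1+|Z|)\}$. The probability in question is at most $2T^{-3}$.
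\end{proof}

\subsection{Stable Systems That Small States Cannot Learn}

For a sufficiently large absolute constant $C_0$, define
\begin{equation}\label{eq:eta}
\eta(r)\triangleq\frac{C_0}{T^2}+T\Big(C_0a^2\log T\,\Big(1+\frac B{kr}\Big)\Big)^{k/2}.
\end{equation}

Our first family measures the whole state and forgets it in two steps. Let $d$ be even with $8\log_2T\le d\le T$, and let $(F_\theta)$ be $k$-balanced on $\{\pm1\}^d$. Write $\xb=(\ub,z)\in\mathbb R^d\times\mathbb R$, and define
\begin{equation}\label{eq:sys1}
\begin{aligned}
f_\theta(\ub,z)&\triangleq\big(\mathbf0,\ a\,\beta(\ub)F_\theta(\sign\ub)\big),\qquad g(\xb)\triangleq\xb,\\
\beta(\ub)&\triangleq\min\{1,\ d\min\nolimits_i|u_i|\}.
\end{aligned}
\end{equation}
The map $f_\theta$ is $ad$-Lipschitz on each orthant and vanishes on the coordinate hyperplanes, so it is $ad$-Lipschitz everywhere. For $t\ge2$, the state $\xb_t$ depends only on $\wb_{t-1}$ and $\wb_t$. Hence Assumptions~\ref{as:zero}--\ref{as:iss} hold with $L_g=1$, $\rho=1/2$, and $C_\rho=K=\max\{1,2ad\}$.

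\begin{theorem}[Fast-Mixing Systems]\label{th:fast}
Let $0<a\le1$, $\sigma_w=1$, and $0\le\sigma_v\le1$, and let $\theta$ be uniform in \eqref{eq:sys1}. Then $\yb_t^\star$ depends only on $\theta$ and $\yb_{t-1}$. For every $B$-bit filter and every $2\le t\le T$,
\begin{equation*}
\cE_t\ge\cE_t^0-a^2\eta(d),\qquad \cE_t^0\ge a^2\big(e^{-3-\sigma_vd}-T^{-4}\big).
\end{equation*}
\end{theorem}

\begin{proof}
We prove the claims at time $t+1$, for $1\le t<T$. The vectors $\ub_1,\ub_2,\dots$ are independent and standard normal. Put $\chi_s\triangleq F_\theta(\sign\ub_s)$, and let $\tilde\ub_s$ be the first $d$ coordinates of $\yb_s$. We call the last coordinate of $\yb_{s+1}$ the $s$-th \emph{label}. Given $\theta$ and all the $\ub_s$ and $\tilde\ub_s$, the labels are independent with laws $\mathcal N(a\beta(\ub_s)\chi_s,1+\sigma_v^2)$.

\noindent\textbf{Step 1: The optimal filter:}
The pair $(\ub_t,\tilde\ub_t)$ is independent of $\theta$ and of everything else observed up to time $t$. Therefore
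\begin{equation*}
\yb_{t+1}^\star=\Big(\mathbf0,\ a\sum_{x\in\{\pm1\}^d}\pi_xF_\theta(x)\Big),
\end{equation*}
where $\pi_x\triangleq\E[\beta(\ub_t)\mathbf1\{\sign\ub_t=x\}\mid\tilde\ub_t]$. These weights are nonnegative and sum to at most one. By \eqref{eq:bal}, the average of $\|\yb_{t+1}^\star\|^2$ over $\theta$ is at least $a^2(\sum_x\pi_x^2-T^{-4})$. We keep only the term $x=\sign\tilde\ub_t$.

A coordinate of $\ub_t$ has magnitude below $1/d$ with probability at most $1/d$. The measurement noise changes its sign with probability $\arctan(\sigma_v)/\pi\le\sigma_v/\pi$. By Jensen's inequality,
\begin{equation*}
\E\,\pi_{\sign\tilde\ub_t}^2\ge(1-1/d-\sigma_v/\pi)^{2d}\ge e^{-3-\sigma_vd},
\end{equation*}
where we used $1-s\ge e^{-3s/2}$ on $[0,1/2]$. This is the bound on $\cE_{t+1}^0$.

\noindent\textbf{Step 2: Reduction to a correlation:}
We can write $\E[\yb_{t+1}\mid h_{t-1},\yb_t]=(\mathbf0,aG(h_{t-1},\yb_t))$, where $G$ is the conditional expectation of $\beta(\ub_t)\chi_t$ and $|G|\le1$. The term subtracted in \eqref{eq:proj} is then
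\begin{equation}\label{eq:corr}
a^2\,\E[G(h_{t-1},\yb_t)\beta(\ub_t)\chi_t].
\end{equation}
Replace each label by the output of Lemma~\ref{lem:gauss}, with $\mu=a\beta(\ub_s)$ and with an input sign $b_s$ of conditional mean $\varepsilon\chi_s$. This changes the expectation in \eqref{eq:corr} by at most $2T^{-2}$.

\noindent\textbf{Step 3: Applying the memory bound:}
Split $\sign\ub_s$ into two halves $(\alpha_s,\xi_s)$. Condition on the addresses $\alpha_s$, the magnitudes of all coordinates of the $\ub_s$, the noises $\tilde\ub_s-\ub_s$, the last coordinate of $\yb_1$, and the random seeds of Lemma~\ref{lem:gauss}. The variables $\theta$ and $\xi_s$ remain independent and uniform. The addresses are distinct except with probability at most $T^22^{-d/2}\le T^{-2}$.

After this conditioning, $\beta(\ub_s)$ is a constant and $\yb_s$ is a function of $(b_{s-1},\xi_s)$. Hence $V_s\triangleq(h_s,b_s)$ obeys the recursion of Lemma~\ref{lem:main} with $B+1$ bits and $r=d/2$. Moreover, $G\beta(\ub_t)$ is a function of $(V_{t-1},\xi_t)$. The lemma and \eqref{eq:eps} bound \eqref{eq:corr} by $a^2\eta(d)$.
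\end{proof}

The second family shows that high dimension is not needed if the dynamics may be slow.

\begin{theorem}[Scalar Outputs]\label{th:scalar}
Let $k\ge2$ and $0<a\le1$. There is a distribution on $T^{5k}$ systems with $n=2$ and $m=1$ for which every $B$-bit filter satisfies
\begin{equation*}
\cE_t\ge a^2(1-\eta(1)),\qquad 2\le t\le T.
\end{equation*}
The systems have $\sigma_v=1$, $\sigma_w=T^{-2}$, and $|g|\le a$. They satisfy Assumptions~\ref{as:zero}--\ref{as:iss} with $L_g=12$, $\rho=1-1/T$, and $C_\rho=K=T^6$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Construction:}
We make the second state coordinate act as a clock. Let
\begin{equation*}
f(u,z)\triangleq\big(0,\ \rho z+\min\{1,T^5|u|\}\big).
\end{equation*}
Unrolling this recursion gives Assumption~\ref{as:iss} with $C_\rho\le1+2T^5$ and $K\le2+T^5$. Define $\bar z_1\triangleq0$ and $\bar z_{t+1}\triangleq\rho\bar z_t+1$. For $t\le T$, we have $\bar z_{t+1}-\bar z_t=\rho^{t-1}\ge1/e$.

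Let $(F_\theta)$ be a $k$-balanced family of size $T^{5k}$ on $[T]$, and let $\theta$ be uniform. The output map $g_\theta$ depends only on $z$. It equals $0$ for $z\le0.1$ and equals $aF_\theta(t)$ for $|z-\bar z_t|\le0.1$, $2\le t\le T$. It is linear between these intervals and constant after the last one. Its Lipschitz constant is at most $2/(e^{-1}-0.2)<12$.

With probability at least $1-T^{-2}$, we have $|u_t|\ge T^{-5}$ for all $t\in[T]$. On that event, $z_t-\bar z_t$ coincides with a centered Gaussian variable of variance at most $T^{-3}$. Hence, outside an event of probability at most $2T^{-2}$,
\begin{equation}\label{eq:ideal}
g_\theta(\xb_1)=0,\qquad g_\theta(\xb_t)=aF_\theta(t)\quad(2\le t\le T).
\end{equation}

\noindent\textbf{Step 2: Risk bound:}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\cE_t^0\ge\big(\E[g_\theta(\xb_t)F_\theta(t)]\big)^2\ge a^2(1-8T^{-2}).
\end{equation*}
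As before, the term subtracted in \eqref{eq:proj} is $a\E[G(h_{t-2},\yb_{t-1})g_\theta(\xb_t)]$ for some $|G|\le1$. Replace the signals by the values in \eqref{eq:ideal}, and then generate $\yb_2,\yb_3,\dots$ from signs $b_s$ by Lemma~\ref{lem:gauss}. These changes cost at most $6a^2T^{-2}$.

Condition on $\yb_1$ and on the seeds. Then $V_s\triangleq(h_{s-1},b_s)$ is a state of $B+1$ bits, where $b_1$ is a sign that the filter ignores, and $G$ is a function of $V_{t-1}$. Lemma~\ref{lem:main} with $r=0$ and $\alpha_s=s$ gives the result.
\end{proof}

\subsection{Performance of Window Filters}

For the upper bound, we require the predictable part of the output to be bounded. Define $\bar g(\xb)\triangleq\E\,g(f(\xb)+\wb_1)$.

\begin{theorem}[Window Filters]\label{th:window}
Let $\cD$ be supported on $N$ systems that satisfy Assumptions~\ref{as:zero}--\ref{as:iss} and $\sup_\xb\|\bar g(\xb)\|\le R$. Put $\nu^2\triangleq R^2+\sigma_v^2+L_g^2\sigma_w^2$. Let $\Lambda$ be an upper bound on $T$, $n$, $m$, $R$, $L_g$, $C_\rho$, $K$, $\sigma_w$, $\sigma_v$, and $1/\sigma_v$. Then the full-context predictor $\E[\yb_t\mid\yb_{1:t-1}]$ has $\cR_T\le2\nu^2\log N$. For each $W\in[T]$, there is a window filter with at most $CmW\log\Lambda$ bits and
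\begin{equation*}
\cR_T\le C\nu^2\frac TW(\log N+n\log\Lambda)+1.
\end{equation*}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: From risk to information:}
Divide time into blocks of length $W$. In the block that follows time $t_0$, predict by $\hat\yb_t=\E[\yb_t\mid\yb_{t_0+1:t-1}]$. This prediction has norm at most $R$.

Given $\cS$ and the entire past, $\yb_t-\bar g(\xb_{t-1})$ is sub-Gaussian in every direction with variance factor $\sigma_v^2+L_g^2\sigma_w^2$, by Gaussian concentration. Applying Hoeffding's lemma to $\bar g$ shows that $\yb_t$ is sub-Gaussian with variance factor $\nu^2$ given $\yb_{t_0+1:t-1}$. If a law $Q$ is sub-Gaussian with this factor, the mean of any law $P$ is within squared distance $2\nu^2\mathrm{KL}(P\|Q)$ of the mean of $Q$ \cite[Lem.~4.18]{BLM}. Therefore
\begin{equation*}
\cE_t\le2\nu^2I(\yb_t;\cS,\yb_{1:t_0}\mid\yb_{t_0+1:t-1}).
\end{equation*}
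Let $Y$ denote the outputs in the block. By the chain rule and the Markov property, the regret in the block is at most $2\nu^2I(Y;\cS,\xb_{t_0})$. For $t_0=0$ this is at most $2\nu^2\log N$, and taking $W=T$ proves the first claim.

\noindent\textbf{Step 2: Information in the initial state:}
Let $\tilde\xb$ be $\xb_{t_0}$ rounded to the grid $\Lambda^{-4}\mathbb Z^n$, and let $\mathcal W$ be the process noise in the block. Since $\mathcal W$ is independent of $(\cS,\xb_{t_0})$,
\begin{equation*}
I(Y;\cS,\xb_{t_0})\le\log N+\mathrm{Ent}(\tilde\xb)+I(Y;\xb_{t_0}\mid\cS,\tilde\xb,\mathcal W),
\end{equation*}
where $\mathrm{Ent}$ is Shannon entropy. Assumptions~\ref{as:zero} and~\ref{as:iss} give $\E\|\xb_{t_0}\|^2\le K^2T^2n\sigma_w^2\le\Lambda^7$. Each coordinate of $\Lambda^4\tilde\xb$ is thus an integer with second moment at most $\Lambda^C$, so $\mathrm{Ent}(\tilde\xb)\le Cn\log\Lambda$.

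To bound the last term, compare the law of $Y$ with the law obtained by starting at $\tilde\xb$ with the same process noise. Both are Gaussian with covariance $\sigma_v^2\mathbf I$. By Assumptions~\ref{as:lip} and~\ref{as:iss}, their divergence is at most $WL_g^2C_\rho^2n\Lambda^{-8}/(2\sigma_v^2)\le1$. Summing over at most $2T/W$ blocks gives the first term of the regret bound.

\noindent\textbf{Step 3: Rounding the window:}
For each output coordinate, store only the cell of width $\gamma$ that contains it. Apply the predictor of Step 1 to independent uniform points of the stored cells. Given $\cS$ and the states, this replaces each Gaussian density by its cell averages, which changes the law of one coordinate by at most $\gamma/\sigma_v$ in total variation.

The excess risk equals $\E\|\hat\yb_t-\bar g(\xb_{t-1})\|^2$ minus a term that does not depend on the predictor. This loss is at most $4R^2$, so $\cE_t$ increases by at most $4R^2Wm\gamma/\sigma_v$. Averaging the prediction over the uniform points makes it deterministic and does not increase the loss.

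Finally, record a coordinate outside $[-1/\gamma,1/\gamma]$ as an overflow, and predict zero when the window contains one. Since $\E\|\yb_s\|^2\le2\Lambda^9$, this has probability at most $2\Lambda^{10}\gamma^2$. With $\gamma=\Lambda^{-C}$, the total increase in $\cE_t$ is at most $1/T$, and each coordinate takes $O(\log\Lambda)$ bits.
\end{proof}

\subsection{The Effective Context Window}

Let $\mathfrak D(m,H,T)$ be the set of distributions supported on at most $e^H$ systems with $m$ outputs and $n\le H$ states, subject to the following conditions. Assumptions~\ref{as:zero}--\ref{as:iss} hold, and the constants $L_g$, $C_\rho$, $K$, $\sigma_w$, and $1/\sigma_v$ are at most $T^6$. The outputs are normalized so that $\sup\|\bar g\|\le1$ and $\sigma_v^2+L_g^2\sigma_w^2\le2$. Define
\begin{equation*}
\cR_T^\star(B)\triangleq\sup_{\cD\in\mathfrak D(m,H,T)}\ \inf_{B\text{-bit filters}}\cR_T.
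\end{equation*}

\begin{theorem}[Memory--Regret Law]\label{th:minimax}
Suppose that $C\log^2T\le H\le T$, $1\le m\le H$, and $mH\le B\le mT$. Then
\begin{equation*}
\frac{c}{\log^3T}\cdot\frac{TmH}{B}\ \le\ \cR_T^\star(B)\ \le\ C\log^2T\cdot\frac{TmH}B.
\end{equation*}
The upper bound is attained by a window filter of length $W\asymp B/(m\log T)$. For every $\cD\in\mathfrak D(m,H,T)$, the full-context predictor has regret at most $6H$.
\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{th:window} with $\Lambda=T^6$ and $\nu^2\le3$. The hypotheses ensure that $1\le W\le T$, and they force $T$ to be large.

For the lower bound, let $k\triangleq\lfloor H/(5\log T)\rfloor$. Then $T^{5k}\le e^H$ and $k\ge3\log T$. Extra outputs that consist of pure noise act as a random seed. We may therefore pad either family to $m$ outputs without affecting its lower bound.

If $m\ge8\log_2T+2$, let $d$ be the largest even integer below $m$. Use Theorem~\ref{th:fast} with $N=T^{5k}$ and $\sigma_v=1/d$, and put $r=d$. Otherwise, use Theorem~\ref{th:scalar} and put $r=1$. In both cases the distribution belongs to $\mathfrak D(m,H,T)$, and we have $r\ge cm/\log T$ and $kr\le B$. Choose
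\begin{equation*}
a^2=\frac{kr}{2e^2C_0B\log T}.
\end{equation*}
Then \eqref{eq:eta} gives $\eta(r)\le C_0T^{-2}+Te^{-k}\le CT^{-2}$. It follows that $\cE_t\ge ca^2\ge cmH/(B\log^3T)$ for every $2\le t\le T$.
\end{proof}

In this range of $B$, the state is large enough to hold the index of the true system. What it cannot hold is the evidence needed to find that index.

\section{CONSEQUENCES FOR STATE-SPACE MODELS}
\label{sec:cons}

\subsection{Well-Conditioned Systems}

Theorem~\ref{th:minimax} permits large system constants and a family that depends on $B$. At the cost of a factor $T^\delta$, a single small and well-conditioned family suffices.

\begin{corollary}\label{cor:nice}
Fix $\delta\in(0,1)$, and let $T$ be sufficiently large in terms of $\delta$. There is a distribution on $T^{O(1/\delta)}$ systems with $n=m=O(\log T)$, $\sigma_w=1$, and $\sigma_v=\delta/36$ that has the following properties.
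\begin{enumerate}
\item Every $f$ is $\frac12$-Lipschitz, $g$ is the identity, and the optimal filter of each system uses only the latest output.
\item The full-context predictor has $\cR_T\le C\delta^{-1}\log T$.
\item For every $1\le B\le T$, every $B$-bit filter has $\cE_t\ge2T^{-\delta}/B$ for all $2\le t\le T$. In particular, $\cR_T\ge T^{1-\delta}/B$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use \eqref{eq:sys1} with $d=2\lceil4\log_2T\rceil\le12\log T$, $k=\lceil24/\delta\rceil$, and $N=T^{5k}$. Draw $\theta$ uniformly. Independently, set $a^2=T^{-\delta/3}2^{-j}$ with $j$ uniform in $\{0,\dots,\lceil\log_2T\rceil\}$. For large $T$ we have $ad\le1/2$. The first two claims follow from Theorems~\ref{th:fast} and~\ref{th:window}.

Given $B$, condition on $j=\lceil\log_2B\rceil$, which has probability at least $c/\log T$. The base of the power in \eqref{eq:eta} is then at most $T^{-\delta/4}$, so $\eta(d)\le CT^{-2}$. Also, $e^{-\sigma_vd}\ge T^{-\delta/3}$. The other values of $j$ contribute nonnegative excess risk. Theorem~\ref{th:fast} thus gives $\cE_t\ge cT^{-2\delta/3}/(B\log T)$, which implies the third claim.
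\end{proof}

\subsection{SSMs with Real-Valued States}

An SSM with $D$ layers and total state dimension $l$ has the form
\begin{equation*}
\hb_t^j=\mathbf A_t^j\hb_{t-1}^j+\mathbf b_t^j,\qquad\hat\yb_{t+1}=\mathbf c_t(\yb_t,\hb_t^1,\dots,\hb_t^D),
\end{equation*}
where $\hb_0^j=\mathbf0$, and $\mathbf A_t^j$ and $\mathbf b_t^j$ are functions of $(\yb_t,\hb_t^1,\dots,\hb_t^{j-1})$. For $\Lambda\ge\max\{T,l\}$, call the SSM \emph{$\Lambda$-regular} if $\|\mathbf A_t^j\|\le1$ and the following holds up to time $T$ whenever all inputs have norm at most $T$. The states have norm at most $\Lambda$, and the maps $\mathbf A_t^j,\mathbf b_t^j,\mathbf c_t$ are $\Lambda$-Lipschitz in their state arguments within distance one of the trajectory.

The stable selective SSM of \cite{Tang} has $D=1$, diagonal transitions with entries in $(0,1)$, an input term of polynomial growth in $\yb_t$, and a bilinear readout. It is therefore $T^{O(1)}$-regular whenever its dimension and weights are bounded by a polynomial in $T$.

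\begin{corollary}
On the distribution of Corollary~\ref{cor:nice}, every $\Lambda$-regular SSM with $ClD\log\Lambda\le T$, run in exact arithmetic, satisfies
\begin{equation*}
\cE_t\ge\frac{c\,T^{-\delta}}{lD\log\Lambda},\qquad2\le t\le T.
\end{equation*}
\end{corollary}

\begin{proof}
Round the state of each layer after every update, with error at most $\gamma$. Let $e_j$ be the largest total state error in the first $j$ layers while the inputs have norm at most $T$, with $e_0=0$. If $e_{j-1}\le1$, one step adds at most $2\Lambda^2e_{j-1}+\gamma$ to the error of layer $j$. Hence $e_j\le3\Lambda^3(e_{j-1}+\gamma)$.

With $\gamma=\Lambda^{-CD}$, the predictions change by at most $T^{-2}$, and the rounded state takes $B=O(lD\log\Lambda)$ bits. One more bit lets the rounded filter predict zero after any input of norm greater than $T$. That event has probability at most $T^{-4}$, and $\|\yb_t^\star\|\le1$. The rounded filter therefore has excess risk at most $2\cE_t+3T^{-4}$. Corollary~\ref{cor:nice} completes the proof.
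\end{proof}

A generalization bound of the type studied in \cite{Tang} controls the distance in risk between a trained SSM and the best SSM. For regular architectures, the corollary bounds the remaining distance, from the best SSM to the optimal filter, from below. More training systems cannot reduce it.

\section{CONCLUSIONS AND FUTURE WORK}

We determined, up to logarithmic factors and in the range of Theorem~\ref{th:minimax}, how the worst-case regret of in-context filtering depends on the size of the recurrent state. Over stable nonlinear systems, no use of $B$ bits is substantially better than storing about $B/m$ recent outputs. Any larger advantage of SSMs over windows must come from structure in the family of systems beyond stability and a small number of candidates.

Several questions remain. The upper bounds use Bayes predictors, and we have not shown that a small transformer can compute them. We also do not know whether the condition $H\gtrsim\log^2T$ can be relaxed to $H\gtrsim\log T$ without the loss of $T^\delta$. Finally, it would be useful to characterize the nonlinear families on which a small state does keep learning.

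\begin{thebibliography}{99}
\bibitem{Du} Z. Du, H. Balim, S. Oymak, and N. Ozay, ``Can transformers learn optimal filtering for unknown systems?'' \emph{IEEE Control Systems Letters}, vol. 7, 2023.
\bibitem{Tang} A. Tang, M. E. Ildiz, B. Kurt, S. Oymak, and N. Ozay, ``On the generalization properties of selective state-space models for filtering tasks for unknown systems,'' arXiv:2604.23818, 2026.
\bibitem{Mamba} A. Gu and T. Dao, ``Mamba: Linear-time sequence modeling with selective state spaces,'' arXiv:2312.00752, 2023.
\bibitem{Tsiamis} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' \emph{IEEE Trans. Automatic Control}, vol. 68, 2023.
\bibitem{Qian} J. Qian and Y. Zheng, ``Model-free online learning for the Kalman filter: Forgetting factor and logarithmic regret,'' arXiv:2505.08982, 2025.
\bibitem{Jelassi} S. Jelassi, D. Brandfonbrener, S. M. Kakade, and E. Malach, ``Repeat after me: Transformers are better than state space models at copying,'' in \emph{ICML}, 2024.
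\bibitem{Arda} E. Arda, S. Cayci, and A. Eryilmaz, ``A comparative analysis of attention versus state-space models for in-context learning,'' arXiv:2609.32341, 2026.
\bibitem{Raz} R. Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{FOCS}, 2016.
\bibitem{GKLR} S. Garg, P. K. Kothari, P. Liu, and R. Raz, ``Memory-sample lower bounds for learning parity with noise,'' in \emph{APPROX/RANDOM}, 2021.
\bibitem{Dagan} Y. Dagan and O. Shamir, ``Detecting correlations with little memory and communication,'' in \emph{COLT}, 2018.
\bibitem{FK} M. A. Forbes and Z. Kelley, ``Pseudorandom generators for read-once branching programs, in any order,'' in \emph{FOCS}, 2018.
\bibitem{HLV} E. Haramaty, C. H. Lee, and E. Viola, ``Bounded independence plus noise fools products,'' \emph{SIAM J. Computing}, vol. 47, 2018.
\bibitem{Sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{STOC}, 2018.
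\bibitem{Short} ``Short-context prediction in continuous-state dynamical systems,'' arXiv:2612.21956, 2026.
\bibitem{NN} J. Naor and M. Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Computing}, vol. 22, 1993.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
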